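# A Short Proof of Local Convergence for a Three-Step Iterative Method in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Behl, Argyros, Mallawi and Alharbi gave a convergence radius, error bounds and a uniqueness region for a three-step Newton-type method, assuming that the first derivative is ω-continuous and is invertible at the solution. We give a shorter proof of this theorem with the same hypotheses, radius and bounds. The published argument compares each substep with a Newton step. We drop these comparisons and invert only the two operators that the method itself inverts. One of the three terms in the final error bound turns out to be unnecessary. The proof also yields the bound exactly as it was stated, whereas the published calculation produces a larger coefficient. Finally, we show that the hypotheses of the accompanying semi-local theorem, as printed, force the starting point to be a solution.

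**Keywords:** three-step method; Banach space; local convergence; ω-continuity

**MSC:** 65J15; 65H10; 49M15

## 1. Introduction

Let $\mathbb B_0$ and $\mathbb B$ be Banach spaces, let $\Omega\subset\mathbb B_0$ be open and convex, and let $F:\Omega\to\mathbb B$ be Fréchet differentiable. A solution $x_*$ of

$$F(x)=0 \tag{1}$$

can be approximated by the iteration

$$
\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
z_n&=x_n-2\big(F'(x_n)+F'(y_n)\big)^{-1}F(x_n),\\
x_{n+1}&=z_n-\Big(\tfrac72I-4F'(x_n)^{-1}F'(y_n)+\tfrac32\big(F'(x_n)^{-1}F'(y_n)\big)^2\Big)F'(x_n)^{-1}F(z_n).
\end{aligned}\tag{2}
$$

Its first two substeps form the arithmetic-mean Newton method of Weerakoon and Fernando [2]. Behl, Argyros, Mallawi and Alharbi [1] attribute the whole scheme to Sharma and Parhi [3]. Their main result, [1, Theorem 1], is a local convergence theorem for (2) under conditions on $F'$ alone. Results of the same kind for high-order schemes appear in [4–6].

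**Motivation.** The proof in [1], like the one in [6], writes each later substep as a Newton step plus a correction. For (2), this requires two expansions of differences of inverses. It also brings in $F'(z_n)^{-1}$, although the method never evaluates $F'(z_n)$. Uniqueness is then obtained by inverting a fourth operator, an integral mean of $F'$. Moreover, the final estimate, [1, (29)], has a larger coefficient than the bound that the theorem asserts (see Remark 2).

**What is new.** After the normalization $F'(x_*)=I$, we read off the error of the second substep from the linear equation that defines it. In the third substep we compare $F(z)$ directly with $z$, and one difference-of-squares identity controls the weight. No differences of inverses occur, and neither auxiliary inverse is needed.

The normalization is the affine invariance of Deuflhard and Heindl [7]. The estimate for the first substep is the classical one for Newton's method [8,9], also used in [1]. Comparing $F$ with the identity is the usual device in the proof of the inverse function theorem [10]. Our contribution is the treatment of the last two substeps, in particular (10) and (11) below.

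Section 2 proves the theorem without using any result of [1]. Section 3 deals with the semi-local theorem for (2), Section 4 gives an example, and Section 5 concludes. The second method studied in [1] is not considered here.

## 2. Local Analysis

We first recall the scalar functions of [1], in abbreviated notation. Let $\Delta_0:[0,\infty)\to[0,\infty)$ be continuous and non-decreasing, and suppose that $\Delta_0(\tau)=1$ has a least positive solution $R_0$. Let $\Delta,\Delta_1:[0,R_0)\to[0,\infty)$ be continuous and non-decreasing, and put

$$\omega(\tau)=\int_0^1\Delta(\theta\tau)\,d\theta=\int_0^1\Delta((1-\theta)\tau)\,d\theta,\qquad \mu(\tau)=\int_0^1\Delta_1(\theta\tau)\,d\theta .$$

Define the following functions of $\tau$, in this order:

$$a=\Delta_0(\tau),\qquad g_1(\tau)=\frac{\omega(\tau)}{1-a},\qquad b=\Delta_0\big(g_1(\tau)\tau\big),\qquad p=\frac{a+b}2,\qquad q=\frac{a+b}{1-a},$$

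$$g_2(\tau)=g_1(\tau)+\frac{p\,\mu(\tau)}{(1-a)(1-p)},\qquad s=g_2(\tau)\tau,\qquad c=\Delta_0(s),$$

$$g_3(\tau)=\left[\frac{\omega(s)}{1-c}+\frac{(a+c)\,\mu(s)}{(1-a)(1-c)}+\frac{(3q^2+q)\,\mu(s)}{2(1-a)}\right]g_2(\tau). \tag{3}$$

Each $g_i$ is considered on the initial interval where its denominators are positive, and it is non-decreasing there. As in [1], suppose that $g_i(\tau)=1$ has a least positive solution $\rho_i$ in that interval, and set $\rho=\min\{\rho_1,\rho_2,\rho_3\}$. Then $\rho<R_0$, and for $0\le\tau<\rho$ monotonicity gives

$$0\le g_i(\tau)<1\quad(i=1,2,3),\qquad b\le p\le a<1. \tag{4}$$

Write $U(x,r)$ and $\bar U(x,r)$ for the open and closed balls. The conditions are those of [1].

- **(H1)** $x_*\in\Omega$ solves (1), and $F'(x_*)$ has a bounded inverse.
- **(H2)** $\|F'(x_*)^{-1}(F'(x)-F'(x_*))\|\le\Delta_0(\|x-x_*\|)$ for all $x\in\Omega$.
- **(H3)** For all $x,y\in\Omega\cap U(x_*,R_0)$,
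$$\|F'(x_*)^{-1}(F'(x)-F'(y))\|\le\Delta(\|x-y\|),\qquad \|F'(x_*)^{-1}F'(x)\|\le\Delta_1(\|x-x_*\|).$$
- **(H4)** $\bar U(x_*,\rho)\subset\Omega$.
- **(H5)** $\int_0^1\Delta_0(\theta\beta)\,d\theta<1$ for some $\beta\ge\rho$.

We use two textbook facts [10, Chapter VIII].

- *Banach lemma.* If $\|T-I\|\le\kappa<1$, then $T$ is invertible and $\|T^{-1}\|\le1/(1-\kappa)$.
- *Mean value inequality.* If $f:[0,1]\to\mathbb B_0$ is differentiable and $\|f'\|\le\varphi$ with $\varphi$ continuous, then $\|f(1)-f(0)\|\le\int_0^1\varphi$.

**Theorem 1** ([1, Theorem 1]). *Assume (H1)–(H5), and let $x_0\in U(x_*,\rho)\setminus\{x_*\}$. Then the iterates (2) are well defined, stay in $U(x_*,\rho)$ and converge to $x_*$. With $\tau_n=\|x_n-x_*\|$,*

$$\|y_n-x_*\|\le g_1(\tau_n)\tau_n,\qquad \|z_n-x_*\|\le g_2(\tau_n)\tau_n,\qquad \|x_{n+1}-x_*\|\le g_3(\tau_n)\tau_n, \tag{5}$$

*and each right-hand side is at most $\tau_n<\rho$. Moreover, $x_*$ is the only solution of (1) in $\Omega\cap\bar U(x_*,\beta)$.*

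**Proof.** Replacing $F$ by $F'(x_*)^{-1}F$ changes neither the iterates nor the conditions. After a translation we may therefore assume that $x_*=0$ and $F'(0)=I$. Then (H3) at $x=0$ gives $\mu\ge\Delta_1(0)\ge1$.

Let $\|u\|\le r<\rho$. Apply the mean value inequality to $\theta\mapsto F(\theta u)-\theta Lu$, with $L=F'(u)$, $I$ and $0$ in turn. By (H3),

$$\|F(u)-F'(u)u\|\le\omega(r)r,\qquad \|F(u)-u\|\le\omega(r)r,\qquad \|F(u)\|\le\mu(r)r. \tag{6}$$

Consider one step $x\mapsto y,z,x_+$ of (2) with $\tau=\|x\|<\rho$.

*First substep.* By (H2), the operator $A=F'(x)$ satisfies $\|A-I\|\le a<1$. So $A$ is invertible and $\|A^{-1}\|\le1/(1-a)$. Since $Ay=Ax-F(x)$, (6) gives

$$\|Ay\|\le\omega(\tau)\tau,\qquad \|y\|\le g_1(\tau)\tau. \tag{7}$$

Hence $B=F'(y)$ is defined, $\|B-I\|\le b$, and $\|B-A\|\le a+b=2p$.

*Second substep.* We have $\|\tfrac12(A+B)-I\|\le p<1$, so $z$ is defined, and

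$$\tfrac12(A+B)z=\tfrac12(A+B)x-F(x)=Ay+\tfrac12(B-A)x .$$

Since $p\le a$ and $\mu\ge1$, it follows that

$$\|z\|\le\frac{\omega(\tau)+p}{1-p}\,\tau\le g_2(\tau)\tau=s. \tag{8}$$

*Third substep.* Put $E=A^{-1}(B-A)$, so that $\|E\|\le q$ and $A^{-1}B=I+E$. The weight in (2) is then $W=I-E+\tfrac32E^2$, and

$$x_+=z-F(z)+(A-W)A^{-1}F(z). \tag{9}$$

From $B(I-E)=A(I+E)(I-E)=A-AE^2$ we get

$$A-W=(B-I)(I-E)+\big(A-\tfrac32I\big)E^2. \tag{10}$$

As $b\le(1-a)q$, this gives

$$\|A-W\|\le b+bq+\big(a+\tfrac12\big)q^2\le b+\tfrac32q^2. \tag{11}$$

Insert (11) and (6) into (9). Since $b\le p\le q/2$, we obtain

$$\|x_+\|\le\left[\omega(s)+\frac{\big(b+\tfrac32q^2\big)\mu(s)}{1-a}\right]s\le g_3(\tau)\tau. \tag{12}$$

*Convergence.* By (4), (7), (8) and (12), the points $y,z,x_+$ have norm at most $\tau$. So the step can be repeated, (5) holds for every $n$, and $\tau_n\le g_3(\tau_0)^n\tau_0\to0$.

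*Uniqueness.* Let $v\in\Omega$ satisfy $\|v\|\le\beta$ and $F(v)=0$. Since $\Omega$ is convex, the mean value inequality and (H2) give

$$\|v\|=\|F(v)-v\|\le\|v\|\int_0^1\Delta_0(\theta\beta)\,d\theta .$$

By (H5), $v=0$. $\square$

**Remark 1.** The middle term of (3) was never used, and the proof gives sharper bounds. Put

$$h_2(\tau)=\frac{\omega(\tau)+p}{1-p},\qquad \sigma=h_2(\tau)\tau,\qquad h_3(\tau)=\left[\omega(\sigma)+\frac{\big(b+\tfrac32q^2\big)\mu(\sigma)}{1-a}\right]h_2(\tau).$$

On $[0,\rho)$ we have $h_2\le g_2$ and $h_3\le g_3$.

Assume (H1)–(H3). Let $0<\rho'\le R_0$ be such that $U(x_*,\rho')\subset\Omega$ and $g_1,h_2,h_3<1$ on $[0,\rho')$. These three functions are non-decreasing there. Run the proof with $\sigma$ in place of $s$, omitting the last inequality in each of (8) and (12). It shows that (2) converges to $x_*$ from every point of $U(x_*,\rho')$, and that (5) holds with $h_2,h_3$ in place of $g_2,g_3$.

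If $\Delta_0$ and $\Delta$ are positive multiples of $\tau$, then $p,q=O(\tau)$ and $b,\sigma=O(\tau^2)$. Hence $\tau_{n+1}=O(\tau_n^4)$. The bound (5) gives only $O(\tau_n^3)$, because $g_3\ge a^2/2$.

**Remark 2.** Formula (3) is the function $g_3$ as defined in [1]. The calculation in [1, (29)] arrives at $3q^2+2q$ in place of $3q^2+q$, so it does not establish the stated bound. Our proof covers both versions, since (12) remains true when $g_3$ is enlarged. For the larger version, even (10) and (11) can be omitted: the triangle inequality gives $\|A-W\|\le a+q+\tfrac32q^2$, which suffices in (9).

## 3. Semi-Local Analysis

The semi-local result for (2) is [1, Theorem 3]. It starts from a point $x_0\in\Omega$ at which $F'(x_0)$ is invertible and $\|F'(x_0)^{-1}F(x_0)\|\le d$. Its majorizing sequences [1, (31)] begin with $a_0=0$ and $b_0=d$ (the values used in the proof there) and satisfy

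$$c_n=b_n+\frac{\bar\Delta_n(b_n-a_n)}{2(1-p_n)},\qquad a_{n+1}=c_n+\frac{(6q_n^2+4q_n+5)\,\delta_n}{2(1-\Delta_0(a_n))},\qquad b_{n+1}=a_{n+1}+\frac{\delta^1_{n+1}}{1-\Delta_0(a_{n+1})}.$$

Here $q_n=\bar\Delta_n/(1-\Delta_0(a_n))$ and

$$
\begin{aligned}
\delta_n&=(1+J_n)(c_n-a_n)+\big(1+\Delta_0(a_n)\big)(b_n-a_n),\\
\delta^1_{n+1}&=J_n'\,(a_{n+1}-a_n)+\big(1+\Delta_0(a_n)\big)(a_{n+1}-b_n).
\end{aligned}
$$

The quantities $p_n,\bar\Delta_n,J_n,J_n'$ are sums or averages of values of $\Delta_0$ or $\Delta$. We need only that they are non-negative. One hypothesis of the theorem, [1, (32)], is

$$p_n<1\ \text{ and }\ \Delta_0(a_n)<1\ \text{ for all } n,\qquad \sup_n a_n<\infty. \tag{13}$$

Its conclusion is that (1) has a solution in $\bar U(x_0,\lim a_n)$. This holds for a degenerate reason.

**Proposition 1.** *For the sequences above, (13) implies $d=0$. Hence $F(x_0)=0$, and the conclusion of [1, Theorem 3] holds with $x_*=x_0$.*

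**Proof.** Suppose that $0\le a_n\le b_n$, as is the case for $n=0$. All the denominators $1-p_n$ and $1-\Delta_0(a_n)$ lie in $(0,1]$. So $c_n\ge b_n$, $\delta_n\ge2(b_n-a_n)$, and

$$b_{n+1}-a_{n+1}\ge a_{n+1}-b_n\ge\tfrac52\delta_n\ge5(b_n-a_n).$$

By induction, $a_{n+1}\ge b_n\ge b_n-a_n\ge5^nd$ for all $n$. Since $\{a_n\}$ is bounded, $d=0$. $\square$

## 4. Numerical Example

We revisit [1, Example 1]. Let $\mathbb B_0=\mathbb B=C[0,1]$ and $\Omega=U(0,1)$, and define

$$F(v)(\xi)=v(\xi)-7\xi\int_0^1\lambda\,v(\lambda)^3\,d\lambda .$$

Then $x_*=0$, $F'(0)=I$ and $\|F'(v)-F'(w)\|\le10.5\,\|v^2-w^2\|$. So (H1)–(H3) hold with

$$\Delta_0(\tau)=10.5\,\tau,\qquad \Delta(\tau)=21\,\tau,\qquad \Delta_1(\tau)=1+10.5\,\tau .$$

The radius reported in [1, Table 1] is $0.023638$. At this value $g_3\approx1.00$, while the larger function of Remark 2 is about $1.20$. The tabulated radius thus corresponds to (3), and Theorem 1 justifies it.

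Remark 1 gives a larger ball. At $\tau=1/35$ we have $a=\omega(\tau)=3/10$, and the remaining quantities are as follows.

| $g_1$ | $b$ | $p$ | $q$ | $h_2$ | $\omega(\sigma)$ | $\mu(\sigma)$ | $h_3$ |
|---|---|---|---|---|---|---|---|
| $3/7$ | $9/70$ | $3/14$ | $30/49$ | $36/55$ | $54/275$ | $302/275$ | $<0.84$ |

By monotonicity, $g_1,h_2,h_3<1$ on $[0,1/35]$. Hence (2) converges to $0$ whenever $\|x_0\|<1/35\approx0.028571$.

## 5. Conclusions

Under (H1)–(H5), the local convergence theorem for (2) follows from the mean value inequality, the Banach lemma for the two operators that the method inverts, and the identity (10). Removing the comparisons with Newton's method shortens the proof, establishes the error function as stated in [1], and gives the sharper bounds of Remark 1. By Proposition 1, a semi-local theorem for (2) that applies when $F(x_0)\ne0$ needs a different majorizing sequence from the one printed in [1].
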